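# Mean-Field Auctions Are Linear Programs Without Budgets and PPAD-Complete With Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the complexity of equilibrium bidding in repeated second-price auctions with a large population, the problem that motivated the general mean-field game (GMFG) framework of Guo, Hu, Xu and Zhang. It first considers bidders with geometric or fixed lifetimes whose states respond to winning or losing, but not to the price paid. For them an approximate Nash equilibrium is given by a linear program, with no contraction, monotonicity or regularization. Stationary equilibria maximize welfare and can be learned from $O(\epsilon^{-2})$ samples. It then shows that budgets make the problem PPAD-complete, for every discount factor, group size and overspending penalty. This holds in the auction of Guo et al., where all bidders have the same value. It also holds with i.i.d. values, i.i.d. initial budgets and no replenishment. When replenishment is independent of the budget, a polynomial-time approximation scheme complements the lower bound.

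## 1. Introduction

**Motivating example.** An ad exchange sells a stream of impressions by second-price auctions, each among a few advertisers drawn from a large pool. Winning changes an advertiser. She learns about her conversion rate, moves closer to a campaign target, and has less money left. Today's bids therefore shape tomorrow's competition, which in turn determines what is worth bidding today.

Guo, Hu, Xu and Zhang [10] introduced GMFGs in order to learn how to bid in such a market. Their guarantee requires the composition of best response and population update to be a contraction, and this is not established for the auction. The other standard hypothesis, monotone rewards with population-independent transitions, fails because the chance of winning depends on the population. It has thus remained unclear whether an equilibrium of the motivating example can be found efficiently by any method.

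**Our work.** We show that the answer turns on whether payments affect the state.

1. *Without budgets the auction is a linear program* (Theorem 1). The bidder may follow an arbitrary finite Markov model driven by her wins and losses. If she chooses her *rank* among the bids rather than her bid, her transitions no longer depend on the population, and the only coupling left is a linear capacity constraint. Every equilibrium is efficient up to the bid increment (Theorem 2), and one can be learned in polynomial time (Corollary 1).
2. *With budgets the problem is PPAD-complete* (Theorem 3). This is true of the model of [10]. It is also true when the input consists only of a value distribution and an initial budget distribution, and then two rounds already suffice for hardness (Theorem 5).
3. *Constant accuracy remains tractable* when replenishment is independent of the budget (Theorem 4). That class thus has a polynomial-time approximation scheme, but no fully polynomial one unless PPAD is solvable in polynomial time.

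**Related works.** Iyer, Johari and Sundararajan [13] introduced mean-field equilibria for bidders who learn their values by winning. They proved existence and computed equilibria heuristically. Theorems 1 and 2 cover the finite-state versions of their model. Gummadi, Key and Proutiere [9] studied dynamic budgets, and Balseiro, Besbes and Weintraub [2] developed a fluid approximation. We know of no earlier general polynomial-time algorithm or hardness theorem for these dynamic models.

For general mean-field games, contraction with finitely many actions essentially requires strong regularization [6, 21], and the monotone theory [18] assumes population-independent transitions. See [11] for a recent account. Huang, He and Krause [12] obtain sample bounds without either hypothesis, but not computational efficiency. The closest lower bound is by Yardim, Goldman and He [22], who prove PPAD-completeness when the instance may specify how rewards or transitions depend on the population. Here that dependence is fixed by the auction rule.

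Second-price pacing equilibria are also PPAD-complete [4, 14], and tractable under a dominance condition [1]. Those reductions concern static markets with an arbitrary matrix of buyer–good values. Our bidders are ex ante identical, and their values are equal or independent.

Several tools are borrowed. Working with quantiles of bids is standard for static auctions and contests [3, 16]. Pricing a capacity constraint on occupation measures is Whittle's relaxation [20]. Theorem 2 follows Mortensen's principle that paying agents their marginal contributions yields efficiency [15]. Our reductions start from threshold games [17], which were applied to auctions in [5]. Enumerating aggregates, as in Theorem 4, is familiar from anonymous games [7].

**Notations.** We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The point mass at $s$ is $\mathbf e_s$, the Wasserstein distance is $W_1$, and the length of an interval $I$ is $|I|$. For a discount factor $\gamma$, put $H=1/(1-\gamma)$.

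## 2. Framework of mean-field auctions

### 2.1. Background: the auction as a GMFG

Each bidder has a state in a finite set $\mathcal S$ and chooses from $\mathcal A=\{\bot\}\cup\{0,h,2h,\dots,a_{\max}\}$, where $\bot$ means abstention. In each period she meets $M-1\ge1$ independent rivals from the population. The highest bid wins, and ties are broken uniformly. Let $X$ be the highest rival bid, with $X=0$ if all rivals abstain.

A winner in state $s$ at price $X=x$ earns $r(s,x)$ and moves according to $P^1(\cdot|s,x)$. A loser earns nothing and moves according to $P^0(\cdot|s)$. After each period a bidder stays with probability $\theta\in(0,1]$, and is otherwise replaced by a newcomer with state law $\nu$. The discount factor $\gamma\in(0,1)$ includes the risk of replacement.

Let $\mathcal L$ be a state-action distribution with state marginal $\mu$. Its bid marginal defines an MDP, whose optimal value functions we denote by $V_{\mathcal L}$ and $Q_{\mathcal L}$. Let $\mu^+_{\mathcal L}$ be the law of the next state, before replacement, when all bidders are drawn from $\mathcal L$.

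**Definition 1 (Stationary $\epsilon$-NE).** The distribution $\mathcal L$ is an $\epsilon$-Nash equilibrium if

1. (Single player side) $\sum_{s,a}\mathcal L(s,a)\,[V_{\mathcal L}(s)-Q_{\mathcal L}(s,a)]\le\epsilon$;
2. (Population side) $\|\mu-(1-\theta)\nu-\theta\mu^+_{\mathcal L}\|_1\le\epsilon$.

The case $\theta=1$, $\epsilon=0$ is the stationary NE of [10]. The case $\theta=\gamma$, in which bidders maximize expected lifetime profit, is that of [13].

The *gain from winning* at price $x$ is
$$D(s,x)=r(s,x)+\gamma\sum_{s'}\big[P^1(s'|s,x)-P^0(s'|s)\big]V_{\mathcal L}(s').$$
In terms of it,
$$Q_{\mathcal L}(s,a)=\gamma P^0V_{\mathcal L}(s)+\mathbb E\big[D(s,X)\mathbf 1_{\{a\text{ wins}\}}\big].\tag{1}$$

**Remark 1.** The winning probability displayed in [10] awards a slot to every tied bidder, so that everyone could bid zero and win. Uniform tie-breaking removes this artifact.

### 2.2. Examples of mean-field auctions

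**Budget-free auction.** Here $r(s,x)=u(s)-x$ with $|u|\le1$, the kernel $P^1$ does not depend on $x$, and $a_{\max}\ge H+1$. The kernels are otherwise arbitrary. The state may record a current value, a posterior belief, a backlog, or the number of impressions still needed.

**Budgeted auction.** The state is a pair $(s,v)$ of a budget $s\in\{0,h,\dots,s_{\max}\}$ and a value $v$. The value is redrawn independently each period from a finitely supported law. A negative value represents an unwanted impression. As in [10], a winner earns
$$v-x-\kappa(x-s)^+,\qquad \kappa=1+\rho,$$
where $\rho\ge0$ is the overspending penalty. The remaining budget is $y=(s-x)^+$ for a winner and $y=s$ for a loser. The next budget is $\min(y+\Delta(y),s_{\max})$, where $\Delta(y)\ge0$ is a random replenishment.

In [10] the conversion is not observed before bidding, so only its mean matters. Their model is the case of a single value and $\theta=1$.

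## 3. Solution for budget-free auctions

In this section the auction is budget-free and $\theta=\gamma$. Fix an integer $K$. The algorithm **Rank-LP** has three steps, each executed once.

**Step A.** Divide the population into $K$ ranks of mass $1/K$, ordered by bid. Whatever the bids are, rank $j$ wins with probability
$$q_j=K\int_{(j-1)/K}^{j/K}\omega^{M-1}\,d\omega .$$
Add a rank $0$ for abstention, with $q_0=0$. A bidder of rank $j$ moves according to $P_j=q_jP^1+(1-q_j)P^0$.

**Step B.** Solve the following linear program in $\ell\ge0$:
$$\begin{aligned}\text{maximize}\quad&\sum_{s,j}q_ju(s)\ell(s,j)\\ \text{subject to}\quad&\sum_j\ell(s',j)=(1-\gamma)\nu(s')+\gamma\sum_{s,j}\ell(s,j)P_j(s'|s),&&s'\in\mathcal S,\\ &\sum_s\ell(s,j)\le1/K,&&j=1,\dots,K.\end{aligned}\tag{2}$$
Among the optimal solutions take one with the largest mass on rank $0$. Let $p_j\ge0$ be optimal multipliers of the capacity constraints, and put $p_0=0$.

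**Step C.** Let $V$ be the optimal value function of the MDP with actions $j$, rewards $q_ju(s)-p_j$ and kernels $P_j$. Put
$$b=u+\gamma(P^1-P^0)V.\tag{3}$$
Rank $0$ abstains. An occupied rank $j\ge1$ bids
$$a_j=h\big(\lfloor b_j/h\rfloor+j\big),\qquad b_j=\min\{b(s):\ell(s,j)>0\}.$$
Output the resulting state-action distribution $\mathcal L$.

**Theorem 1 (Polynomial-time equilibrium).** *Let $\epsilon\in(0,1)$, $K=\lceil 8MH^2/\epsilon\rceil$ and $h\le\epsilon/(8KH)$. Then Rank-LP returns an $\epsilon$-NE in which every action played is $\epsilon$-optimal. Its running time is polynomial in the input size, $M$, $H$ and $1/\epsilon$.*

The objective of (2) is welfare, and the link between equilibrium and welfare holds for all equilibria. Consider any rule that awards at most one slot per group, possibly using all the bidders' states. In a steady state with state law $\mu$, let $\chi(s)$ be the mass of winners in state $s$, so that
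$$\mu=(1-\gamma)\nu+\gamma\big[\chi P^1+(\mu-\chi)P^0\big].\tag{4}$$
Let $\mathrm{OPT}$ be the supremum of the welfare $\langle\chi,u\rangle$ over all such rules and steady states.

**Theorem 2 (Efficiency).** *Every $\epsilon$-NE has welfare at least $\mathrm{OPT}-(H+1)\epsilon-h$.*

Now suppose the model is unknown. As in [10], a simulator returns a reward and a next state for any state, action and population. Assume also that newcomers can be sampled and that realized values lie in $[-1,1]$.

**Corollary 1 (Learning).** *Suppose $h$ satisfies the condition of Theorem 1 for accuracy $\epsilon/2$. With probability at least $1-\delta$, an $\epsilon$-NE can be learned in polynomial time from*
$$O\!\left(\frac{|\mathcal S|\,\big(|\mathcal S|+\log(1/\delta)\big)}{(1-\gamma)^4\epsilon^2}\right)$$
*samples, a number independent of $M$ and $|\mathcal A|$.*

## 4. Complexity of budgeted auctions

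The input is a budgeted auction, with all budgets and bids listed explicitly, together with $1/\epsilon$ in unary.

**Theorem 3 (PPAD-completeness).** *Fix $M\ge2$ and rationals $\gamma\in(0,1)$ and $\rho\ge0$. Finding an $\epsilon$-NE of a budgeted auction is PPAD-complete in each of the following cases:*

*(a) there is no replenishment, and $\theta\in(0,1)$ is any fixed rational;*

*(b) there is a single value, and $\theta\in(0,1]$ is any fixed rational.*

*Both cases remain hard when values lie in $[-1,1]$, $a_{\max}=2$, and $h\le\epsilon^c$ for any fixed $c$.*

Part (b) with $\theta=1$ is the auction of [10]. Its simulator runs in polynomial time. Hence no reinforcement learning algorithm solves that auction in polynomial time, unless every problem in PPAD has a randomized polynomial-time algorithm. Part (a) includes $\theta=\gamma$ and fine bid grids, so the contrast with Theorem 1 is due to budgets alone.

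The reductions use pairs of states with nearly equal willingness to pay. Which member of a pair wins changes future prices, and future prices decide the order within other pairs. In part (a) the influence matrix, displayed in (13), is a Gram matrix minus a term coming from the kink of $(x-s)^+$. That term can encode an arbitrary directed graph.

**Theorem 4 (Approximation scheme).** *Fix $M,\gamma,\rho$. There is a constant $C$ with the following property. Let $\epsilon\in(0,1)$ and $K=\lceil C/\epsilon^2\rceil$. Suppose values lie in $[-1,1]$, $a_{\max}=2$, $h\le K^{-2}$, and the law of $\Delta(y)$ does not depend on $y$. Then for any $\theta\in(0,1]$, an $\epsilon$-NE can be computed in time $8^K$ times a polynomial in the input size.*

**Remark 2.** We do not settle whether a fully polynomial scheme exists when there is a single value *and* replenishment is independent of the budget. Nor do we treat strict spending limits ($\rho=\infty$), or stationary budget-free auctions with $\theta\ne\gamma$.

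## 5. Proof of the main results

### 5.1. Proof of Theorem 1 and Corollary 1

Call a rank $j\ge1$ *full* if it has mass $1/K$. Call $\ell$ *packed* if every rank above an occupied nonzero rank is full.

**Lemma 1.** *Let $b:\mathcal S\to[-H,H]$, $p_0=0$, $p_j\ge0$ and $U(y)=\max_j(q_jy-p_j)$. Let $\ell$ be a packed probability distribution satisfying the capacity constraints. Assume that $\ell(s,j)>0$ only if $j$ attains $U(b(s))$, and that $p_j>0$ only if $j$ is full. Let everyone bid as in Step C, and put $\xi=MH/K+Kh$. Then:*

*(i) each occupied rank $j$ wins with probability within $M/K$ of $q_j$;*

*(ii) $|U(y)-\mathbb E(y-X)^+|\le\xi$ for $|y|\le H$;*

*(iii) if $\ell(s,j)>0$, then $\mathbb E[(b(s)-X)\mathbf 1_{\{j\text{ wins}\}}]\ge\mathbb E(b(s)-X)^+-\xi$.*

*Proof.* If $i<j$ attain $U$ at $y$ and $y'$ respectively, then $(q_j-q_i)(y'-y)\ge0$. So occupants are sorted by $b$. Occupants of nonzero ranks have $b\ge0$, since $U\ge0$. The bids $a_j$ are therefore strictly increasing, and $b_j\le a_j\le b_j+Kh$.

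(i) For an occupied $j\ge1$, the mass of higher bids is $1-j/K$. The mass of lower bids and abstentions is at least $(j-1)/K$. Both the winning probability and $q_j$ thus lie between $((j-1)/K)^{M-1}$ and $(j/K)^{M-1}$.

(ii) Both terms vanish for $y\le0$. For almost every $y>0$ the maximizer $j$ is unique, and $U'(y)=q_j$. Each rank above $j$ has a positive price, as otherwise it would beat $j$, and so it is full. Its occupants have $b>y$, while those of ranks below $j$ have $b<y$.

Let $\tilde X$ be the price when each $a_i$ is replaced by $b_i$. As in (i), $|\mathbb P(\tilde X\le y)-q_j|\le M/K$. Integrate in $y$ and use $|X-\tilde X|\le Kh$.

(iii) For $j=0$ we have $U(b(s))=0$, and (ii) applies. Let $j\ge1$. If the top rival has a higher rank, the bidder loses and $X\ge b(s)$, so nothing is forgone. Whenever she wins, $X\le b(s)+Kh$. Finally, she loses to her own rank with probability at most $M/K$, and then forgoes at most $H$. ∎

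*Proof of Theorem 1.* Program (2) is feasible, since everyone may abstain, and its solutions have total mass one.

The selected solution is packed. Otherwise some $\ell(s,i)>0$ with $i\ge1$ lies below a rank $j$ that is not full. Remove a small mass from $(s,i)$, put the fraction $q_i/q_j$ of it on $(s,j)$, and put the rest on $(s,0)$. This preserves the total mass and the winning mass of $s$, and hence feasibility and the objective. It also increases the mass of rank $0$, a contradiction.

By duality, $p_j>0$ only if $j$ is full, and $\ell$ maximizes $\sum(q_ju(s)-p_j)\ell(s,j)$ subject to the flow constraints. The latter is the occupation-measure program of the MDP in Step C, so $\ell$ is supported on its optimal actions [19, Section 6.9]. Its Bellman equation is $V=\gamma P^0V+U(b)$. Also $0\le V\le H$, which gives $|b|\le H$. Thus Lemma 1 applies.

In the auction, bidding $h\lfloor y/h\rfloor$ (or abstaining if $y<0$) shows that
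$$\mathbb E(y-X)^+-h\le\max_a\mathbb E\big[(y-X)\mathbf 1_{\{a\text{ wins}\}}\big]\le\mathbb E(y-X)^+,\qquad|y|\le H.\tag{5}$$
By (5) and Lemma 1(ii), $V$ satisfies the auction's Bellman equation up to $\xi+h\le2\xi$. Hence $\|V-V_{\mathcal L}\|_\infty\le2\xi H$. By Lemma 1(iii), every action played is suboptimal by at most
$$\xi+4\gamma\xi H\le4\xi H\le\epsilon.$$
By Lemma 1(i) and the flow constraints, the population error is at most $2M/K\le\epsilon$. ∎

*Proof of Corollary 1.* Bidding against an abstaining population samples the value and $P^1(\cdot|s)$. Abstaining samples $P^0(\cdot|s)$. Put $e=\epsilon/(4H^2)$ and draw $O((|\mathcal S|+\log(1/\delta))/e^2)$ samples for each state and outcome, and for $\nu$. Apply Hoeffding's inequality with a union bound over states and subsets of $\mathcal S$. With probability $1-\delta$, all estimated values are within $e$, and all estimated laws are within $e$ in $\ell_1$.

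For every $\mathcal L$, the estimated $Q_{\mathcal L}$ is then within $(e+\gamma eH)H=eH^2$ of the true one, and the population error changes by at most $e$. An $\epsilon/2$-NE of the estimated model is therefore an $\epsilon$-NE. ∎

### 5.2. Proof of Theorem 2

Let $\mathcal L$ be an $\epsilon$-NE, put $V=V_{\mathcal L}\in[0,H]^{\mathcal S}$, and define $b$ by (3). Let $F(y)$ be the probability that a bidder abstains or bids at most $y$. The revenue per bidder is $1/M$ times the expected second-highest bid:
$$R=\int_0^\infty\Big[\frac{1-F^M}{M}-(1-F)F^{M-1}\Big]dy.$$
Take any steady state $(\mu',\chi')$. Pairing (4) with $V$ gives
$$\langle\chi',u\rangle=(1-\gamma)\langle\nu,V\rangle+\langle\chi',b\rangle-\langle\mu',V-\gamma P^0V\rangle.\tag{6}$$
Put $\tilde F(y)=\mu'\{b\le y\}$. Each group has at most one winner, so $\langle\chi',b\rangle\le\int_0^\infty(1-\tilde F^M)/M\,dy$. By (1) and (5),
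$$\langle\mu',V-\gamma P^0V\rangle\ge\int_0^\infty(1-\tilde F)F^{M-1}dy-h.$$
The function $z\mapsto(1-z^M)/M-(1-z)F^{M-1}$ is maximized on $[0,1]$ at $z=F$. Therefore
$$\mathrm{OPT}\le(1-\gamma)\langle\nu,V\rangle+R+h.$$
For the pair $(\mu,\chi)$ induced by $\mathcal L$, identity (6) holds up to $\epsilon H$. The single player condition gives $\langle\mu,V-\gamma P^0V\rangle\le\langle\chi,b\rangle-R+\epsilon$. Hence $\langle\chi,u\rangle\ge(1-\gamma)\langle\nu,V\rangle+R-(H+1)\epsilon$. ∎

### 5.3. Preliminaries for Theorem 3

**Membership in PPAD.** Consider the map that sends $\mathcal L$ to the distribution with state marginal $(1-\theta)\nu+\theta\mu^+_{\mathcal L}$ and policy proportional to $\exp(2Q_{\mathcal L}\log|\mathcal A|/\epsilon)$. This policy is suboptimal by at most $\epsilon/2$ on average in each state, so a sufficiently accurate fixed point is an $\epsilon$-NE. The map has a Lipschitz constant of polynomial bit length and can be evaluated to any precision in polynomial time. Finding approximate fixed points of such maps is in PPAD [8, Section 2]. Letting $\epsilon\to0$ also shows that exact equilibria exist.

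**Threshold games.** We reduce from the following problem, which is PPAD-hard for some constant $\epsilon_0\in(0,1)$ [17]. Given a directed graph on $\{1,\dots,n\}$ with in-neighborhoods $N(i)$, find $x\in[0,1]^n$ such that for every $i$,
$$\sum_{j\in N(i)}x_j>\tfrac12+\epsilon_0\ \Rightarrow\ x_i\le\epsilon_0,\qquad\sum_{j\in N(i)}x_j<\tfrac12-\epsilon_0\ \Rightarrow\ x_i\ge1-\epsilon_0.\tag{7}$$

**Truthful bidding.** Definition 1 permits weakly dominated bids, so we first show that they are rare. Fix an $\epsilon$-NE, write $V=V_{\mathcal L}$, and let $\eta\le1/4$.

Call a state $s$ *regular with price* $b(s)\in[1,a_{\max}-1]$ if, for all grid prices $x$:

- $D(s,x)$ has the sign of $b(s)-x$;
- $|D(s,x)|\ge\frac12\min(|b(s)-x|,1)$;
- $|D(s,x)|\le(1+\kappa)h$ when $|b(s)-x|\le h$.

In such a state a bid is *truthful* if it is within $2\eta$ of $b(s)$. A state with $D(s,\cdot)\le-\frac12$ is also called regular, and there only abstention is truthful.

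**Lemma 2.** *In every regular state,*
$$0\le\gamma P^0V(s)+\mathbb E\,D(s,X)^+-V(s)\le(1+\kappa)h.\tag{8}$$
*If $\epsilon+(1+\kappa)h\le\frac{\eta}{2M}\big(\frac{\eta^2}{3a_{\max}}\big)^M$, then untruthful bidders in regular states have mass at most $\eta$.*

*Proof.* Inequality (8) follows from (1) by bidding $h\lfloor b(s)/h\rfloor$ or abstaining. Consequently the loss $D^+\mathbf 1_{\text{lose}}+D^-\mathbf 1_{\text{win}}$, integrated over bidders in regular states, is at most $\epsilon+(1+\kappa)h$.

Split the untruthful bidders into classes. For each interval $[y,y+\eta)$ with $y\in\eta\mathbb Z$, one class contains those with $b(s)$ in the interval who bid too high. Another contains those who bid too low or abstain. A last class contains those who should abstain but bid. There are at most $3a_{\max}/\eta$ classes.

Suppose all $M$ members of a group belong to one class. If they bid too high, the winner pays more than $y+2\eta$. If they bid too low, a loser faces a price below $y-\eta$. In the last class, the winner loses at least $\frac12$. In each case some member loses at least $\eta/2$. A class of mass $p$ thus satisfies $p^M\eta/(2M)\le\epsilon+(1+\kappa)h$, so $p\le\eta^2/(3a_{\max})$. ∎

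**Conventions.** Both reductions use a small parameter $w$. The notation $O(\cdot)$ hides factors polynomial in $n$ and independent of $w,h,\epsilon$. We take $1/w$ to be a sufficiently large polynomial in $n$ and put $\eta=w^6$. We let $a_{\max}$ be twice the largest value. We then take $\epsilon$ and $h$ to be inverse polynomials satisfying Lemma 2, with $h$ dividing $a_{\max}$ and all specified budgets. Making $h$ smaller changes nothing below. Dividing all money amounts and $\epsilon$ by the largest value then gives the last sentence of Theorem 3.

The *advantage* of one state over another is $\mathbb P(a>a')-\mathbb P(a<a')$. Here $a,a'$ are independent draws from $\mathcal L$ conditioned on the two states, with $\bot$ lowest. Suppose both states are regular and have mass at least $w/\mathrm{poly}(n)$. If the first price exceeds the second by more than $4\eta$, Lemma 2 shows that the advantage is $1-O(w^5)$.

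### 5.4. Proof of Theorem 3(a)

**Budgets.** Put $k=\kappa/(1+\kappa)\in[\frac12,1)$. Choose distinct positive integers $\sigma_1,\dots,\sigma_n$ such that
$$\sigma_i-\sigma_{i'}=k(\sigma_j-\sigma_{j'})\quad\text{only if } i=i' \text{ and } j=j'.\tag{9}$$
A greedy choice has polynomial size, because each nontrivial instance of the equation excludes at most one value of the newest integer. Rescale so that all $\sigma_i$ and $k\sigma_i$ are multiples of $4$. Put $\Lambda=100\max_i\sigma_i$ and $s_{\max}=1.02\Lambda$.

Node $i$ has a *lower gate* $\underline i$ and an *upper gate* $\overline i$, with $s_{\underline i}=\sigma_i$ and $s_{\overline i}=\Lambda+\sigma_i$. For each gate $g$ put
$$I_g=[s_g,s_g+1],\qquad s'_g=s_g+1+d_g.$$
The shifts $d_g=O(w^2)$ are fixed below. Initial budgets have the uniform law $\nu_d$ on the $4n$ points $s_g,s_g'$.

**Values.** With probability $1-w$ the value is $-1$. Otherwise the bidder is *active* and has value $(1+\kappa)t$, with $t\sim\varphi$. Put $T=4\Lambda$, and define $\zeta$ by $1/\zeta=\lceil100n^4/\min(\epsilon_0,1-k)\rceil$. The law $\varphi$ has three kinds of atoms.

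| Kind | Value of $t$ | Mass of each atom |
|---|---|---|
| Switches | $T,\quad T+k,\quad T+k\Lambda+k/2$ | $\zeta^2$ |
| Wires | $\Lambda+\sigma_i-k\sigma_j+e\zeta$, for the $e$-th edge $j\to i$ | $\zeta^3$ |
| Fillers | $8\Lambda p$, for $p=1,\dots,\zeta^{-5}$ | equal shares of the rest |

An active bidder who ignored the future would bid $t+ks$, which exceeds $s+1$. For budgets in the support of $\nu_d$, call this number, evaluated at $d=0$, her *static bid*.

The three kinds of atoms give static bids in disjoint ranges, and so do different fillers. Different wires give different residues modulo $4$. For switches, the static bid equals $T+k(s+c)$ with $c\in\{0,1,\Lambda+\frac12\}$. Hence static bids of different pairs $(s,t)$ differ by at least $\zeta$, with one exception for each gate: $(s_g',T)$ ties with $(s_g,T+k)$.

**Calibration.** For a function $y$ with $y(0)=0$, define
$$D_y(s,t,x)=(1+\kappa)t-x-\kappa(x-s)^+-\gamma\big[y(s)-y((s-x)^+)\big],$$
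$$b_y(s,t)=t+ks-\frac{\gamma\,y(s)}{1+\kappa}.$$
Then $D_y=(1+\kappa)(b_y-x)$ for $x\ge s$. For a budget law $m$ and a $1$-Lipschitz $y$ on $[0,s_{\max}]$, define
$$\mathcal F(m,y)(s)=wH\,\mathbb E\big[D_y(s,t,\hat X)^+-D_y(0,t,\hat X)^+\big].$$
Here $t\sim\varphi$, and $\hat X$ is the price set by $M-1$ rivals. Each rival abstains with probability $1-w$, and otherwise bids $b_y$ at a draw from $m\otimes\varphi$.

The integrand vanishes unless a rival is active. Therefore $\mathcal F=O(w^2)$, and $\mathcal F$ is $O(w^2)$-Lipschitz in $s$, in $m$ for $W_1$, and in $y$ for the supremum norm.

Draw two bidders from $\nu_d\otimes\varphi$ and let them make static bids, with fair tie-breaking. Let $s$ be the winner's budget and $x$ the price. Put
$$\lambda=\frac{\theta}{1-\theta}\cdot\frac{(M-1)w^2}{2},\qquad m_d=\nu_d+\lambda\,\mathbb E\big[\mathbf e_{(s-x)^+}-\mathbf e_s\big],\qquad y_d=\mathcal F(\nu_d,0),$$
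$$\Psi_g(d)=\frac\gamma\kappa\Big[\mathcal F(m_d,y_d)(s'_g)-\mathcal F(m_d,y_d)(s_g)\Big],\qquad\tau=\gamma H(M-1)w^2\lambda\Big(\frac{\zeta^2}{4n}\Big)^2.$$
All of these can be computed exactly in polynomial time, and $\tau$ equals $w^4$ up to a factor polynomial in $n$. Define offsets $o_{\underline i}=0$ and $o_{\overline i}=\frac{k\zeta^3}{3}(1-|N(i)|)$.

For $\|d\|_\infty\le1$, the map $\Psi$ is $O(w^2)$ and $O(w^2)$-Lipschitz. Apply $d\mapsto\Psi(d)+\tau o$ twice starting from $0$, and round to multiples of $\eta$. This gives $d=O(w^2)$ with
$$d_g-\Psi_g(d)=\tau o_g+O(w^6).\tag{10}$$
The instance is now complete. Let $\mathcal L$ be any $\epsilon$-NE of it, with budget marginal $m$. Let $z_g$ be the advantage of $(s'_g,T)$ over $(s_g,T+k)$.

**Step 1: continuation values.** Put $W(s)=\mathbb E_vV(s,v)$ and $Y=W-W(0)$. Since only active bidders can profit, $0\le W\le O(w)$. An active bidder's gain is $D_Y$, which exceeds $1$ for $x\le s$. So her state is regular with price $b_Y$. Inactive states are regular with abstention.

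By the population condition, the state law is within $2\epsilon$ of the product of $m$ and the value law. By Lemma 2, $\mathbb P(X>0)=O(w)$. Averaging (8) over values gives
$$Y(s)=wH\,\mathbb E\big[D_Y(s,t,X)^+-D_Y(0,t,X)^+\big]+O(h).$$
The integrand vanishes at $X=0$, so $Y=O(w^2)$. Moreover, for every budget law $m'$ and every $1$-Lipschitz $y$ with $y(0)=0$,
$$\|Y-\mathcal F(m',y)\|_\infty=O(w^2)\big(\|Y-y\|_\infty+W_1(m,m')\big)+O(\eta),\tag{11}$$
where suprema are over the grid.

To prove (11), first replace $D_Y$ by $D_y$. This matters only when $X>0$, and it makes the integrand Lipschitz in $X$. Then couple each actual rival with a rival in the definition of $\mathcal F$. Outside an event of probability $O(\eta)$, either both abstain or both are active. In the second case, which has probability at most $w$, their bids differ on average by $O(\eta+\|Y-y\|_\infty+W_1(m,m'))$.

**Step 2: the budget distribution.** The population condition gives
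$$m-\nu_d=\frac{\theta}{1-\theta}(m^+-m)+O(\epsilon),$$
where $m^+$ is the budget law after the auction. A budget changes only when at least two members of a group bid. Hence $\|m-\nu_d\|_1=O(w^2)$.

Groups with three or more active bidders contribute $O(w^3)$ to $m^+-m$. Groups with exactly two occur at rate $(M-1)w^2/2+O(w^3)$ per bidder. Up to a further error $O(w^4)$, their budgets have law $\nu_d$ and their bids are within $O(w^2)$ of the static bids. So the static order decides the winner, except in a tie. A tie between identical states has the same effect whoever wins.

The tie at gate $g$ has probability $2(\zeta^2/4n)^2$. In it, budget $s'_g$ wins with probability $(1+z_g)/2$, and the winner's budget drops to zero. Thus $W_1(m,m_{d,z})=O(w^3)$, where
$$m_{d,z}=m_d+\lambda\Big(\frac{\zeta^2}{4n}\Big)^2\sum_gz_g\big(\mathbf e_{s_g}-\mathbf e_{s'_g}\big).$$
By (11) with $(m',y)=(\nu_d,0)$, we have $\|Y-y_d\|_\infty=O(w^4)$. Applying (11) again gives
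$$\|Y-\mathcal F(m_{d,z},y_d)\|_\infty=O(w^5).\tag{12}$$

**Step 3: the influence matrix.** We expand $\mathcal F(m_{d,z},y_d)-\mathcal F(m_d,y_d)$. The two laws differ by $O(w^2)$ in $\ell_1$. So events with two or more active rivals contribute $O(w^5)$, and replacing $y_d$ and $d$ by zero in this difference costs $O(w^6)$. Exactly one rival is active with probability $(M-1)w+O(w^2)$.

To evaluate the remaining term we use two identities. The first is
$$D_0(s,t,x)^+=(1+\kappa)(t+ks-x)^+-\kappa(s-x)^+.$$
The second, for intervals $I=[x_0,x_1]$ and $J=[y_0,y_1]$, is
$$(x_1-y_0)^+-(x_0-y_0)^+-(x_1-y_1)^++(x_0-y_1)^+=|I\cap J|.$$
With (12), they give
$$\frac\gamma\kappa\big[Y(s'_g)-Y(s_g)\big]=\Psi_g(d)+\tau(Az)_g+O(w^5),$$
where
$$A_{gg'}=\frac1k\sum_{t,t'}\varphi(t)\varphi(t')\,\big|(t+kI_g)\cap(t'+kI_{g'})\big|-\sum_{t'}\varphi(t')\,\big|I_g\cap(t'+kI_{g'})\big|.\tag{13}$$
Together with (10), this shows that
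$$b_Y(s'_g,T)-b_Y(s_g,T+k)=k\Big(d_g-\frac\gamma\kappa\big[Y(s'_g)-Y(s_g)\big]\Big)=k\tau\big[o_g-(Az)_g+O(w)\big].$$
Since $\eta=w^6$, for small $w$ we obtain
$$o_g-(Az)_g\ge\zeta^5\ \Rightarrow\ z_g\ge1-\zeta,\qquad o_g-(Az)_g\le-\zeta^5\ \Rightarrow\ z_g\le-1+\zeta.\tag{14}$$

We now compute $A$, starting with the first sum in (13). The switches contribute $\zeta^4$ times the total overlap of the intervals $I_g+c$ and $I_{g'}+c'$, over $c,c'\in\{0,1,\Lambda+\frac12\}$. This overlap is $3$ if $g=g'$, is $\frac12+\frac12$ if $\{g,g'\}=\{\underline i,\overline i\}$, and is zero otherwise. Wires contribute at most $n^4\zeta^6\le\zeta^5$, and fillers at most $\zeta^5$.

A term of the second sum can be nonzero only if $t'$ is a wire, $g'$ is lower and $g$ is upper. For the wire of the edge $j\to i$,
$$t'+kI_{\underline{j'}}\subset\Lambda+\sigma_i-k\sigma_j+k\sigma_{j'}+[0,1].$$
The left endpoint on the right side is a multiple of $4$. By (9), the interval meets $I_{\overline{i'}}$ only if $(i',j')=(i,j)$, and then it lies inside it. The second sum therefore equals $k\zeta^3$ if $g=\overline i$, $g'=\underline j$ and $j\in N(i)$, and is zero otherwise.

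**Step 4: decoding.** At a lower gate,
$$\big|(Az)_{\underline i}-\zeta^4(3z_{\underline i}+z_{\overline i})\big|\le4n\zeta^5.$$
If $3z_{\underline i}+z_{\overline i}>5n\zeta$, then (14) gives $z_{\underline i}\le-1+\zeta$, which makes $3z_{\underline i}+z_{\overline i}$ negative. This is a contradiction, and the opposite sign is symmetric. Hence $|3z_{\underline i}+z_{\overline i}|\le5n\zeta$.

At an upper gate,
$$\Big|(Az)_{\overline i}+k\zeta^3\sum_{j\in N(i)}z_{\underline j}\Big|\le5\zeta^4.$$
Put $x_i=(1+z_{\overline i})/2$. Combining the last two bounds,
$$o_{\overline i}-(Az)_{\overline i}=\frac{k\zeta^3}{3}\Big(1-2\sum_{j\in N(i)}x_j+E_i\Big),\qquad|E_i|\le35n^2\zeta\le\epsilon_0.$$
By (14), $x$ satisfies (7). ∎

### 5.5. Proof of Theorem 3(b)

**Budgets.** Put $R=3n+4$ and let the common value be $v=4R+10$. We label certain budgets, with the index $j$ running over $0,\dots,n$.

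- The *rich* budgets are $v+4,v+8,\dots,v+4R=s_{\max}$. In increasing order they are the gates $\mathsf g_j^\pm$, the readers $\mathsf r_j$, and the cap $\mathsf c$.
- The *poor* budgets are $v-(1-\gamma-iw^4)/k$ for $i=0,\dots,2n+2$, where again $k=\kappa/(1+\kappa)$. The lowest is the floor $\mathsf f$, and the others are the signals $\mathsf p_j^\pm$.

Poor budgets lie in $[v-2,v)$. For the $i$-th poor budget $s$, the reward $v-x-\kappa(x-s)^+$ vanishes at the price $b(s)=v-(1-\gamma)+iw^4$. Newcomers, if there are any, start at $\mathsf c$.

**Replenishment.** A rich bidder who wins at a price $x$ with $|x-v|<2$ is left with a remainder in $(2,4R+2)$. This remainder determines both her label and $x$. It is replenished as follows.

| Winner | Next budget |
|---|---|
| $\mathsf c$ | each gate with probability $w$; $\mathsf f$ with probability $\frac12$; otherwise $\mathsf c$ |
| $\mathsf r_j$ | each gate with probability $w$; $\mathsf f$ with probability $\frac12+w\psi_j(x)$; otherwise $\mathsf c$ |
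| $\mathsf g_j^\pm$ | $\mathsf p_j^\pm$ with probability $w$; $\mathsf f$ with probability $\frac{j+1}{4n+4}$; otherwise $\mathsf c$ |

The budget $\mathsf g_j^+$, which is kept after a loss, is raised to $\mathsf r_j$. Every other remaining budget is raised to $\mathsf c$. All these replenishments are nonnegative.

Put $\psi_0\equiv1$. For $i\ge1$, let $\psi_i(x)=\pm C_{ij}$ if $|x-b(\mathsf p_j^\pm)|\le w^4/3$, and let $\psi_i(x)=0$ elsewhere. Here $C_{i0}=1-|N(i)|$, $C_{ij}=-1$ for $j\in N(i)$, and $C_{ij}=0$ otherwise.

Let $\mathcal L$ be an $\epsilon$-NE, and let $z_j$ be the advantage of $\mathsf g_j^+$ over $\mathsf g_j^-$. By the population condition, unlabeled budgets have mass at most $\epsilon$. Gates and readers have mass $O(w)$, and signals have mass $O(w^2)$.

**Step 1: regularity.** For every label $s$ and every price $x$,
$$0\le(v-x)^+-\big(v-x-\kappa(x-s)^+\big)^+\le1-\gamma.\tag{15}$$
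All transitions lead to labels. Comparing with the myopic bid, the oscillation of $V$ over labels satisfies $\operatorname{osc}V\le\gamma\operatorname{osc}V+1-\gamma+O(h)$. Hence $\gamma\operatorname{osc}V\le1$. It follows that $D(s,x)\ge1$ for $x\le v-2$, and $D(s,x)\le-1$ for $x\ge v+2$.

Now let $|x-v|<2$. A poor bidder goes to $\mathsf c$ whether she wins or loses, so she is regular with the price $b(s)$ defined above. For $\mathsf c$, $\mathsf r_0$ and the gates, the transition does not depend on $x$. Thus $D(s,x)=b(s)-x$ for some $b(s)\in[v-1,v+1]$, and these states are regular too.

**Step 2: the bulk of the population.** Put $G=V(\mathsf c)-V(\mathsf f)$. Then $b(\mathsf c)=v-\gamma G/2+O(w)$, and (8) gives
$$G=\mathbb E\big[D(\mathsf c,X)^+-D(\mathsf f,X)^+\big]+O(h).\tag{16}$$
With probability $1-O(w)$, all rivals are truthful and have label $\mathsf c$ or $\mathsf f$. If $G\ge0$, then $D(\mathsf c,X)\le v-X+O(w)$ on that event. So (15) and (16) give $G\le1-\gamma+O(w)$, which is also true if $G<0$.

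Hence $b(\mathsf c)\ge b(\mathsf f)+(1-\gamma)/2$, and the cap outbids the floor. The population condition now gives
$$\mu(\mathsf f)=\frac{\theta\,(1-\mu(\mathsf f)^M)}{2M}+O(w),\qquad\text{so}\qquad\mu(\mathsf f)\ge\frac{\theta}{3M}.$$
By (16), $G\ge\frac{1-\gamma}{2}\mu(\mathsf f)^{M-1}-O(w)$, which is bounded below by a positive constant. All gates have the same mass $\omega$ up to $O(\epsilon)$, and $\omega=2w\mu(\mathsf f)+O(w^2)$.

For $|x-v|<2$ we have
$$D(\mathsf r_i,x)=D(\mathsf c,x)-\gamma wG\,\psi_i(x).\tag{17}$$
For $i\ge1$, the function $\psi_i$ is supported at prices where $D(\mathsf c,x)$ is at least a positive constant. So all readers are regular, with prices $b(\mathsf c)+O(w)$ and values $V(\mathsf c)+O(w)$. It follows that
$$b(\mathsf g_j^\pm)=v-\gamma G\,\frac{j+1}{4n+4}+O(w).$$
Thus gates outbid all other labels, and different pairs of gates are separated.

**Step 3: signals.** Exactly one rival is a gate, and belongs to pair $j$, with probability $2(M-1)\omega+O(w^2)$. Averaged over the two labels of that rival, $\mathsf g_j^+$ wins with probability $z_j/2$ more than $\mathsf g_j^-$. All other events contribute $O(w^2)$ to the difference of their winning probabilities. Therefore
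$$\mu(\mathsf p_j^+)-\mu(\mathsf p_j^-)=\theta w(M-1)\omega^2z_j+O(w^4).$$
The price is set by a signal $\mathsf p$ with probability $(M-1)\mu(\mathsf f)^{M-2}\mu(\mathsf p)+O(w^4)$. Since $2\eta<w^4/3$, for $i\ge1$ we get
$$\mathbb E\,\psi_i(X)=c_*w^3\sum_jC_{ij}z_j+O(w^4).$$
Here $c_*$ is independent of $i$ and bounded below by a positive constant.

**Step 4: decoding.** The transition rules give
$$b(\mathsf g_i^+)-b(\mathsf g_i^-)=-\gamma\big[V(\mathsf r_i)-V(\mathsf c)\big]+\gamma w\big[V(\mathsf p_i^+)-V(\mathsf p_i^-)\big].$$
By (8), the last bracket is $O(w^4)$, because the two signal budgets differ by $O(w^4)$.

For $i=0$, (8) and (17) show that the right side is at least $\gamma^2wG\mu(\mathsf f)^{M-1}-O(w^5)$. So $z_0=1-O(w^5)$.

For $i\ge1$, put $x_i=(1+z_i)/2$. By (8) and (17), the right side equals
$$\gamma^2wG\,\mathbb E\,\psi_i(X)+O(w^5)=\gamma^2Gc_*w^4\Big(1-2\sum_{j\in N(i)}x_j\Big)+O(w^5).$$
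If the sum differs from $\frac12$ by more than $\epsilon_0$, this gap exceeds $4\eta$ in absolute value and has the required sign. Hence $x$ satisfies (7). ∎

### 5.6. Proof of Theorem 4

In this proof, constants depend only on $M,\gamma,\rho$. In distances between bids, $\bot$ counts as $0$.

**The algorithm.** Enumerate the nondecreasing sequences $i_1,\dots,i_K$ in $\{\bot<0<\dots<2K-1\}$. There are $\binom{3K}{K}\le8^K$ of them. For each sequence put
$$a_j=h\big(\lfloor i_j/(Kh)\rfloor+j\big),$$
with $a_j=\bot$ if $i_j=\bot$. Let $\alpha$ give mass $1/K$ to each $a_j$, and solve the MDP against $\alpha$. Once the bid marginal is fixed to $\alpha$, Definition 1 is a linear feasibility problem in $\mathcal L$. Return a solution if there is one. We show that some sequence succeeds.

**Stability of values.** Compare two initial budgets under the same bids and the same randomness. They stay ordered, and their gap never grows. So against any bid law $\alpha$, the value $V_\alpha$ is nondecreasing and $\kappa H$-Lipschitz in the budget.

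The gain is then decreasing and $O(1)$-Lipschitz in the price, and negative at price $2$. Bidding the largest price with nonnegative gain, or abstaining if there is none, gives $V_\alpha=\gamma P^0V_\alpha+\mathbb ED^++O(h)$. The right side, without its error term, is a $\gamma$-contraction in the value function, and its integrand is Lipschitz in $X$. Hence
$$\|V_\alpha-V_{\alpha'}\|_\infty=O\big(W_1(\alpha,\alpha')+h\big).\tag{18}$$

**Rounding an equilibrium.** Take an exact equilibrium, and let $\beta^*$ be the quantile function of its bid law. Evaluate $\beta^*$ at the midpoint of the $j$-th interval of length $1/K$. Let $i_j=\min(\lfloor K\beta^*\rfloor,2K-1)$, or $i_j=\bot$ if that value is $\bot$. Let $\beta$ equal $a_j$ on the $j$-th interval. By monotonicity, $\int|\beta-\beta^*|=O(1/K)$. The two curves disagree about abstention on a set of measure at most $1/K$.

Follow a stationary equilibrium trajectory, continuing with the newcomer after each replacement. Attach to each bid a quantile, uniform on the set where $\beta^*$ equals that bid. Give the rivals independent uniform quantiles, and break ties by quantile. This realizes uniform tie-breaking.

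Build a second trajectory with the same initial state, values, replenishments, replacements and quantiles. In it everyone bids according to $\beta$, and ties are broken afresh. In each period, the outcomes of the two trajectories differ with probability $O(1/K)$, and their prices differ by $O(1/K)$ in expectation. The budget update is $1$-Lipschitz in the budget and in the payment. So during the first $J=\lceil2/\epsilon\rceil$ periods, the budgets differ by $O(J/K)$ in expectation.

Let $\mathcal L$ be the state-action law of the second trajectory, averaged over these periods. Its bid marginal is exactly $\alpha$. By telescoping, its population error is at most $2/J\le\epsilon$.

Its single player error is the time average of $\mathbb E[V_\alpha(\text{state})-\text{reward}-\gamma V_\alpha(\text{next state})]$, with the next state taken before replacement. The corresponding quantity for the equilibrium is zero. By (18) and the coupling, the two differ by $O(J/K)$, which is at most $\epsilon$ when $C$ is large. ∎

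## 6. Extension: Complexity of non-stationary NE

The same contrast holds without stationarity. Consider rounds $t=0,\dots,J-1$, no replacement, an initial law $\nu$, and $\gamma\in(0,1]$. A sequence $(\mathcal L_t)$ with $\mu_0=\nu$ is an $\epsilon$-NE if two conditions hold at every date. The single player condition holds for the time-dependent value functions, and $\|\mu_{t+1}-\mu^+_{\mathcal L_t}\|_1\le\epsilon$ for $t<J-1$.

**Theorem 5 (Non-stationary NE).**

*(a) For budget-free auctions, Theorem 1 holds for the time-indexed version of Rank-LP, with $H$ replaced by $J$ throughout.*

*(b) For budgeted auctions without replenishment, finding an $\epsilon$-NE is PPAD-hard already for $J=2$, for every fixed $M\ge2$ and rationals $\gamma\in(0,1]$ and $\rho\ge0$.*

*Proof.* (a) Use variables $\ell_t(s,j)$ and maximize $\sum_{t,s,j}\gamma^tq_ju(s)\ell_t(s,j)$. Impose the initial law, the forward equations with kernels $P_j$, and the capacity constraints at each date. Among optimal solutions maximize the total mass of rank $0$. The exchange argument of Section 5.1 makes every $\ell_t$ packed.

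Write the capacity multipliers as $\gamma^tp_{t,j}$. The priced MDP has values $0\le V_t\le J-t$. Lemma 1 applies at each date, with $b=u+\gamma(P^1-P^0)V_{t+1}$. By backward induction, $V_t$ is within $2\xi(J-t)$ of the value in the auction. Every action played is therefore $4\xi J$-optimal, and each population error is at most $2M/K$.

(b) Use the construction of Section 5.4 with three changes. Replace $H$ by $1$, replace $\theta/(1-\theta)$ by $1$, and put $y_d=0$. Let $m$ and $Y$ be the budget law and the relative value in the last round, and define $z$ from the first round.

In the last round the gain is $D_0$, so Lemma 2 gives $Y=\mathcal F(m,0)+O(\eta)$. In the first round the gain is $D_Y$ and budgets have law $\nu_d$. The count in Step 2 gives $W_1(m,m_{d,z})=O(w^3)$, and hence (12). Steps 3 and 4 then apply unchanged. ∎
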